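# Learning DNF Formulas from Random Examples in the Spin-Glass Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial-time algorithm is known for learning DNF formulas from uniformly random examples. We show that correlations between the features can remove this difficulty. Let the inputs come from an unknown Sherrington–Kirkpatrick model with inverse temperature $\beta$ and no external field, so that every feature is unbiased. For every $\beta>1$, any fixed DNF formula can be learned to vanishing error in polynomial time, with high probability, from independent labeled examples alone. The threshold is sharp for statistical query algorithms, which have complexity $n^{\Omega(\log n)}$ for every $\beta<1$. Under a nonzero constant field, learning takes polynomial time at every $\beta>0$.

The learner replaces Fourier characters by higher-order score functions estimated from the data. It restricts attention to examples that have a prescribed overlap with a reference example. On such a slice the random couplings act as a random external field, and the important sets of variables can be found one variable at a time.

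## 1 Introduction

Learning DNF formulas from random examples is one of the oldest problems in learning theory. For arbitrary input distributions it is hard under average-case assumptions (Daniely and Shalev-Shwartz, 2016). For the uniform distribution it can be done in quasi-polynomial time (Verbeurgt, 1990), and statistical query algorithms cannot do better (Blum et al., 1994). Polynomial time becomes possible with membership queries (Jackson, 1997), with examples from a random walk (Bshouty et al., 2005), or with independent features whose biases are randomly perturbed (Kalai et al., 2009).

Kanade and Mossel (2015) asked whether this theory extends to correlated features, and whether the structure of a Markov random field can be exploited to obtain better learning algorithms. We study a strong form of their question: can correlations alone make DNF learnable in polynomial time from independent examples?

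We answer it for the Sherrington–Kirkpatrick (SK) model on $\{\pm1\}^n$,
$$
\mu(x)=\frac{e^{H(x)}}{Z},\qquad H(x)=\sum_{i<j}J_{ij}x_ix_j+b\sum_i x_i . \tag{1}
$$
The matrix $J$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathcal N(0,\beta^2/n)$. The constants $\beta>0$ and $b\in\mathbb R$ are known. An arbitrary DNF $f$ with at most $s$ terms is fixed, and then $J$ is drawn once. The learner does not see $J$. It receives independent examples $(x,f(x))$ with $x\sim\mu$, and must output a hypothesis $\hat f$ with small error $\mu(\hat f\ne f)$.

This model lacks the properties on which existing algorithms rely. At $b=0$ no feature has any bias. The total coupling $\sum_j|J_{ij}|$ of a variable is of order $\sqrt n$, so conditional probabilities are not bounded away from zero. High-temperature methods do not apply for $\beta>1$. To our knowledge, the best available bound is the quasi-polynomial one obtained by enumerating short terms.

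Our starting observation concerns the inputs whose overlap with a fixed vector $x^*$ takes one given value. On this set, the component of row $i$ of $J$ along $x^*$ contributes a constant multiple of $x_i$ to the energy. If the normalized overlap has constant size, this is a Gaussian external field of constant size. At low temperature almost every example has such an overlap with some earlier example.

Our contributions are the following.

- **Polynomial-time learning.** For $b=0$ and $\beta>1$, we learn $s$-term DNF in time $\mathrm{poly}(n,s)$, with error $o(1)$ and probability $1-o(1)$. For $b\ne0$ and any $\beta>0$, we reach error $\varepsilon$ with probability $1-\delta$ in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ (Theorem 3). Polynomial-size decision trees and $O(\log n)$-juntas are special cases.

- **A sharp threshold.** Our learner needs only statistical query access to the labels. For $b=0$ and $\beta<1$, every such learner needs $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$, even if it knows $J$ (Theorem 4). Thus the low-temperature phase is the easy one.

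**Related work.** The closest results are those of Kalai et al. (2009), who learn DNF under smoothed product distributions, and Chandrasekaran and Klivans (2025b), who learn logarithmic-size juntas under Markov random fields with randomly perturbed external fields. We do not perturb the field. Chandrasekaran et al. (2026) and Feng et al. (2026) learn constant-depth circuits in quasi-polynomial time under high-temperature graphical models. The former work covers the SK model for $\beta<1/2$. Chandrasekaran and Klivans (2025a) show that the SK couplings can be learned at low temperature. We include a short proof of the weak form of this fact that we need.

Several of our tools come from earlier work. Growing sets one variable at a time, justified by anti-concentration of multilinear polynomials, is the method of Kalai et al. (2009). Learning DNF by matching large coefficients with a bounded function follows Feldman (2012), with the update of Trevisan et al. (2009). Higher-order scores were developed as substitutes for Hermite polynomials by Janzamin et al. (2014), and Gao et al. (2018) use them with scores estimated from samples. Our first-order score is the quantity underlying interaction screening (Vuffray et al., 2016). The decomposition into product measures is the Hubbard–Stratonovich transform, as used by Bauerschmidt and Bodineau (2019) and Chandrasekaran et al. (2026).

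**Notations.** We write $\chi_A(x)=\prod_{i\in A}x_i$, $R(x,x')=\langle x,x'\rangle/n$, and $\|J\|$ for the operator norm. The target takes values in $\{0,1\}$, and $h=1-f$. A term is a partial assignment $t\in\{\pm1\}^A$ with variable set $A$. The point $x^t$ is $x$ overwritten by $t$, and $t\subseteq T$ means that $t$ is a restriction of $T$. The expectation $\mathbb E$ holds $J$ fixed, while $\mathbb E_J$ averages over $J$.

We set $\lambda=8\beta+2$. The constants $C,c>0$ and the degrees of all polynomial bounds depend only on $\beta$, $b$ and the constant $q$ of Section 3. Running times count real arithmetic operations and Gaussian draws.

## 2 Score Functions of the SK Model

This section defines the quantities that replace Fourier coefficients and shows that they can be estimated. The proofs are in Appendix A.

### 2.1 Higher-order scores

For $A\subseteq[n]$, let $H_A$ be the sum of the monomials of $H$ that contain a variable of $A$. The *score* of $A$ is
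$$
S_A(x)=\chi_A(x)\,e^{-H_A(x)}.
$$
Write $x=(z,y)$ with $z=x_A$. Since $H-H_A$ depends only on $y$, the correlation $\mathbb E[FS_A]$ is a positively weighted sum over $y$ of the mixed differences $\sum_z\chi_A(z)F(z,y)$.

A second weighting of these differences is adapted to terms. For $t\in\{\pm1\}^A$, let $D_t=\prod_{i\in A}(\sigma_i-\mathrm{Id})$, where $\sigma_iF$ is $F$ with $x_i$ set to $t_i$. Explicitly,
$$
D_tF(x)=\mathbf 1[x_A=-t]\;\chi_A(t)\sum_z\chi_A(z)F(z,y). \tag{2}
$$
Define the *coefficient* $c_t(F)=\mathbb E[D_tF]$. By (2), it is an ordinary correlation:
$$
c_t(F)=\mathbb E[F\,P_t],\qquad P_t(x)=\chi_A(t)\chi_A(x)\,e^{H(x^{-t})-H(x)}. \tag{3}
$$
Expanding $\prod_i\big(\mathrm{Id}+(\sigma_i-\mathrm{Id})\big)$ gives, for every term $T$,
$$
\sum_{t\subseteq T}c_t(F)=\mathbb E\,F(x^T). \tag{4}
$$

### 2.2 From scores to product measures

The scores are not orthogonal, but they are conditional expectations of orthogonal functions. Suppose $\|J\|\le\lambda-1$, and put $K=J+\lambda\,\mathrm{Id}$. Given $x\sim\mu$, draw $\zeta\sim\mathcal N(b\mathbf 1+Kx,\,K)$. Define
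$$
\psi_A(x)=\prod_{i\in A}x_ie^{-x_i\zeta_i},\qquad
\widehat F_\zeta(A)=\mathbb E[F\psi_A\mid\zeta],\qquad
\Gamma_t=\mathbb E\,e^{-2\langle t,\zeta_A\rangle}.
$$

**Lemma 1.** *Let $\|J\|\le\lambda-1$. Given $\zeta$, the coordinates of $x$ are independent, with $\Pr[x_i\mid\zeta]\propto e^{\zeta_ix_i}$, and the functions $\psi_A$ form an orthonormal basis. For all $F$, $A$ and $t\in\{\pm1\}^A$:*

*(a) $\mathbb E S_A^2\le e^{\lambda|A|}$ and $\sum_{U\subseteq[n]} e^{-\lambda|U|}\,\mathbb E[FS_U]^2\le\mathbb E F^2$;*

*(b) $\mathbb E P_t^2\le\Gamma_t$ and $c_t(F)^2\le\Gamma_t\,\mathbb E\widehat F_\zeta(A)^2$.*

For a function that we can evaluate ourselves, the search of Kushilevitz and Mansour (1993) applies.

**Lemma 2.** *Suppose we are given $J$ with $\|J\|\le\lambda-1$, samples from $\mu$, and an evaluation oracle for a function $F$ with $|F|\le1$. In time $\mathrm{poly}(n,1/\Delta,1/\delta)$ we can compute a list that, with probability $1-\delta$, contains every $A$ with $\mathbb E\widehat F_\zeta(A)^2\ge\Delta$.*

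We will apply Lemma 2 only to functions built by the learner.

### 2.3 Moments and estimation

**Lemma 3.** *The event $\mathcal E=\{\|J\|\le\lambda-2\}$ has probability at least $1-2e^{-n}$. For every fixed $t\in\{\pm1\}^A$,*
$$
\mathbb E_J[\mathbf 1_{\mathcal E}\,\Gamma_t]\le C^{|A|},\qquad
\mathbb E_J[\mathbf 1_{\mathcal E}\,\mu(x_A=t)]\le2e^{-c|A|}.
$$

All scores are explicit functions of $J$. We estimate $J$ by maximizing the conditional likelihood at each coordinate (Besag, 1975).

**Lemma 4.** *Using $\mathrm{poly}(n,1/\rho,1/\delta)$ time and unlabeled samples, one can compute a symmetric $\hat J$ with zero diagonal such that $\max_{ij}|\hat J_{ij}-J_{ij}|\le\rho$ with probability at least $1-\delta-2e^{-n}$.*

## 3 Design of the Learner

The remaining difficulty is to locate the large coefficients of $h$, which we cannot query. Fix a constant $q\in(0,1]$ and parameters $\varepsilon,\delta\in(0,1/2)$. With $c$ as in Lemma 3, let $k$ be the least positive integer such that $2se^{-ck}\le\varepsilon\delta/320$. Thus $k=O(\log(s/\varepsilon\delta))$. A term of $f$ is *short* if it has at most $k$ variables, and *long* otherwise. The proofs for this section are in Appendix B.

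### 3.1 Overlap slices

The *references* are the all-ones vector and $n$ independent samples from $\mu$. The *covered set* is
$$
\mathcal C=\{x:\ |R(x,x^*)|\ge q\ \text{ for some reference }x^*\}.
$$

Let $d=\lceil4k/q\rceil$, and assume for now that $n\ge d$. Split $[n]$ into $d$ blocks of size at most $2n/d$. Let $\mathcal I$ consist of the complements of unions of $k$ blocks. A *slice* is a function
$$
w(x)=\mathbf 1\Big[\sum_{i\in I}x_ix_i^*=m\Big],\qquad I\in\mathcal I,\quad m\in\mathbb Z,\quad qn/2\le|m|\le|I|, \tag{5}
$$
where $x^*$ is a reference. We call $I$ its *window*. The indexed family $\mathcal W$ of all slices has size at most $(n+1)(2n+1)(5e/q)^k$.

The variables of every short term avoid some window. A window omits at most $qn/2$ coordinates, so for every $I\in\mathcal I$,
$$
\mathbf 1_{\mathcal C}\le\sum_{w\text{ with window }I}w. \tag{6}
$$

### 3.2 A two-sample statistic

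Put $\tau=3\beta^2k$. For independent $x,x'\sim\mu$, define
$$
V_A(F)=\mathbb E\big[F(x)S_A(x)\,F(x')S_A(x')\,e^{\tau(R(x,x')-1)}\big]. \tag{7}
$$
Let $u\sim\mathcal N(0,\tau\,\mathrm{Id})$ and $\omega_u(x)=e^{\langle u,x\rangle/\sqrt n-\tau}$. Then $\mathbb E_u\,\omega_u(x)\omega_u(x')=e^{\tau(R(x,x')-1)}$, so
$$
V_A(F)=\mathbb E_u\big(\mathbb E[F\,S_A\,\omega_u]\big)^2. \tag{8}
$$
If $|F|\le1$ and $\|J\|\le\lambda-1$, applying Lemma 1(a) to $F\omega_u$ gives
$$
\sum_{|A|\le k}V_A(F)\le e^{\lambda k}. \tag{9}
$$

Hence few sets have a large statistic. Our main technical result shows that, on a slice, every subset of the variables of a large coefficient is among these sets.

**Theorem 1.** *Fix a function $h$, sets $A'\subseteq A$ with $|A|\le k$, and $t\in\{\pm1\}^A$, all independently of $J$. Let $w$ be a slice (5) with fixed $m$ and a fixed window disjoint from $A$. Its reference may be fixed or drawn from $\mu$. For every $\eta\in(0,1)$,*
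$$
\Pr\Big[\mathcal E\ \text{ and }\ |c_t(hw)|>C^k\eta^{-4}\sqrt{V_{A'}(hw)}\Big]\le C^k\eta^{1/4}.
$$

The proof rules out two kinds of cancellation. The first is between different assignments to $A\setminus A'$. The random field created by the slice prevents it. The second arises because $c_t$ and $S_{A'}$ weight the other coordinates by different exponential tilts. The extra tilt $u$ in (8) lets us compare the two by reverse hypercontractivity.

### 3.3 The algorithm

For a parameter $L\ge1$, set
$$
\gamma=\frac{\varepsilon}{32\,s\,2^k|\mathcal W|},\qquad \Delta=\frac{\gamma^2}{L},\qquad \Lambda=\frac L\gamma .
$$

1. Draw the references. Compute $\hat J$ by Lemma 4, and use it in place of $J$ below.
2. For each $w\in\mathcal W$, start with the list $\mathcal L_w=\{\emptyset\}$. For each listed $A$ with $|A|<k$ and each $i\notin A$, estimate $V_{A\cup\{i\}}(hw)$ to within $\Delta/4$. Add $A\cup\{i\}$ to the list if the estimate is at least $3\Delta/4$.
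3. Start with $g=0$, and repeat the following.
   - For each $w$, apply Lemma 2 to $gw$ to obtain a list $\mathcal M_w$.
   - Form the *tests* $\mathbf 1_{\mathcal C}$ and $\mathrm{clip}_{[-1,1]}(wP_t/\Lambda)$. Here $w\in\mathcal W$ and $t\in\{\pm1\}^A$, for $A\in\mathcal L_w\cup\mathcal M_w$ with $|A|\le k$.
   - Estimate $\mathbb E[(h-g)\varphi]$ to within $\Delta/4$ for each test $\varphi$. Stop if all estimates have magnitude below $3\Delta/4$.
   - Otherwise, take a test that reaches this threshold. Replace $g$ by $\mathrm{clip}_{[0,1]}(g\pm\Delta\varphi/2)$, using the sign of its estimate.
4. Output $\hat f=\mathbf 1[g\le1/2]$.

### 3.4 Theoretical results

We first isolate the properties of the couplings that Steps 2–4 need.

**Assumption 1.** The matrix $J$, the target and the references satisfy the following.

(a) $\|J\|\le\lambda-1$.

(b) The probability under $\mu$ that some long term is satisfied is at most $\varepsilon/16$.

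(c) $\Gamma_t\le L$ for every restriction $t$ of a short term.

(d) Let $t\in\{\pm1\}^A$ be a restriction of a short term, and let $w$ be a slice whose window avoids that term. If $|c_t(hw)|>\gamma$, then $V_{A'}(hw)\ge\Delta$ for every $A'\subseteq A$.

**Proposition 1.** *Under Assumption 1, Steps 2–4 run with the true $J$ take time $\mathrm{poly}(n,s,L,1/\varepsilon,1/\delta)$. With probability $1-\delta/10$, their output satisfies $\mu(\{\hat f\ne f\}\cap\mathcal C)\le3\varepsilon/4$.*

Lemma 3 and Theorem 1 show that Assumption 1 typically holds with polynomial $L$.

**Theorem 2.** *Fix $\beta>0$, $b\in\mathbb R$ and $q\in(0,1]$. There is an algorithm that uses only random examples and runs in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$, with the following guarantee. For every DNF $f$ with at most $s$ terms, with probability $1-\delta$ over $J$, the examples and the algorithm,*
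$$
\mu(\{\hat f\ne f\}\cap\mathcal C)\le\varepsilon.
$$

## 4 The Phase Transition

Theorem 2 holds at every temperature. The phase determines whether $\mathcal C$ carries the mass of $\mu$. The proofs for this section are in Appendix C.

**Lemma 5.** *(a) If $b=0$ and $\beta>1$, there is $q=q(\beta)>0$ such that the expectation of $\mu(\mathcal C^c)$, over $J$ and the references, tends to zero as $n\to\infty$.*

*(b) If $b\ne0$, there is $q=q(\beta,b)>0$ such that $\mu(\mathcal C^c)\le2e^{-cn}$ on $\mathcal E$.*

**Theorem 3.** *In each case below there is an algorithm, using only independent labeled examples, with the stated guarantee for every DNF with at most $s$ terms.*

*(a) If $b=0$ and $\beta>1$, it runs in time $\mathrm{poly}(n,s)$ and has error at most $\varepsilon_n$ with probability at least $1-\varepsilon_n$. The sequence $\varepsilon_n\to0$ depends only on $\beta$.*

*(b) If $b\ne0$ and $\beta>0$, it runs in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ and has error at most $\varepsilon$ with probability at least $1-\delta$.*

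A *statistical query* with tolerance $\alpha$ specifies a function $\phi(x,y)\in[-1,1]$, and receives $\mathbb E\,\phi(x,f(x))$ up to an adversarial error of size $\alpha$.

**Remark 1.** Given unlabeled samples, our algorithm can be run with polynomially many statistical queries of inverse-polynomial tolerance. Step 3 already has this form. For Step 2, use (8). The variable $a(u)=\mathbb E[hwS_A\omega_u]$ satisfies $\mathbb E_u a(u)^4\le e^{2\lambda k+4\tau}$, so polynomially many draws of $u$ suffice. Since $\mathbb E_u\mathbb E(S_A\omega_u)^2\le e^{\lambda k}$, the function $S_A\omega_u$ can be truncated at a polynomial level.

**Theorem 4.** *Let $b=0$, $\beta<1$ and $k=\lfloor\log_2n\rfloor$. Consider any learner that knows $J$ and accesses the labels through at most $n^{k/100}$ statistical queries of tolerance $n^{-k/100}$. There are a DNF with at most $n$ terms, independent of $J$, and a valid query oracle for which the learner reaches error at most $1/3$ with probability only $o(1)$.*

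## 5 Conclusion

Under the zero-field SK model, the statistical query complexity of learning polynomial-size DNF is superpolynomial for $\beta<1$ and polynomial for $\beta>1$. In the latter case an efficient algorithm attains it. The spin-glass phase enters the proof only through Lemma 5(a), which says that independent examples repeatedly fall into correlated clusters.

Several questions remain. We do not treat $\beta=1$. We give no rate for $\varepsilon_n$ in Theorem 3(a), because the overlap identities that we cite are asymptotic. The degree of the running time depends on $\beta$ and $b$, and we have not optimized it. Finally, as in smoothed analysis, the target is chosen independently of the randomness in the distribution.

## References

- Aizenman, M., Lebowitz, J., and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*
- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*
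- Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician.*
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC.*
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Bshouty, N., Mossel, E., O'Donnell, R., and Servedio, R. (2005). Learning DNF from random walks. *JCSS.*
- Chandrasekaran, G., Gaitonde, J., Moitra, A., and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.
- Chandrasekaran, G. and Klivans, A. (2025a). Learning the Sherrington–Kirkpatrick model even at low temperature. *STOC.*
- Chandrasekaran, G. and Klivans, A. (2025b). Learning juntas under Markov random fields.
- Daniely, A. and Shalev-Shwartz, S. (2016). Complexity theoretic limitations on learning DNF's. *COLT.*
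- Feldman, V. (2012). Learning DNF expressions from Fourier spectrum. *COLT.*
- Feng, W., Yang, X., Yu, Y., and Zhang, Y. (2026). Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303.
- Gao, W., Makkuva, A., Oh, S., and Viswanath, P. (2018). Learning one-hidden-layer neural networks under general input distributions. arXiv:1810.04133.
- Jackson, J. (1997). An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS.*
- Janzamin, M., Sedghi, H., and Anandkumar, A. (2014). Score function features for discriminative learning: matrix and tensor framework.
- Kalai, A., Samorodnitsky, A., and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS.*
- Kanade, V. and Mossel, E. (2015). MCMC learning. *COLT.*
- Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*
- Panchenko, D. (2008). On differentiability of the Parisi formula. *Electron. Commun. Probab.*
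- Panchenko, D. (2010). The Ghirlanda–Guerra identities for mixed p-spin model. *C. R. Math.*
- Talagrand, M. (2006a). The Parisi formula. *Ann. Math.*
- Talagrand, M. (2006b). Parisi measures. *J. Funct. Anal.*
- Toninelli, F. (2002). About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*
- Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC.*
- Verbeurgt, K. (1990). Learning DNF under the uniform distribution in quasi-polynomial time. *COLT.*
- Vuffray, M., Misra, S., Lokhov, A., and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS.*

## A Proofs of Section 2

### A.1 Proof of Lemma 1

We have $\mathrm{Id}\preceq K\preceq2\lambda\,\mathrm{Id}$. Up to a factor depending only on $\zeta$, the joint density of $(x,\zeta)$ is
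$$
\exp\big(\tfrac12x^\top Jx+b\langle\mathbf 1,x\rangle+\langle\zeta-b\mathbf 1,x\rangle-\tfrac12x^\top Kx\big)=e^{\langle\zeta,x\rangle-\lambda n/2}.
$$
This gives the product form. Given $\zeta$, each variable $x_ie^{-x_i\zeta_i}$ has mean zero and second moment one, which gives orthonormality.

The Gaussian moment generating function yields
$$
\mathbb E[\psi_A(x)\mid x]=\chi_A(x)\exp\big(-\langle x_A,(b\mathbf 1+Kx)_A\rangle+\tfrac12x_A^\top K_{AA}x_A\big)=e^{-\lambda|A|/2}S_A(x).
$$
Jensen's inequality now bounds $\mathbb ES_A^2$. We also get $e^{-\lambda|A|/2}\mathbb E[FS_A]=\mathbb E\widehat F_\zeta(A)$. Jensen's inequality and Parseval's identity complete (a).

Next, $\mathbb E[D_t\psi_U\mid\zeta]$ equals $\psi_A(t)$ if $U=A$, and zero otherwise. Hence
$$
c_t(F)=\mathbb E[\widehat F_\zeta(A)\psi_A(t)]=\mathbb E[F(x)\psi_A(x)\psi_A(t)].
$$
Since $\mathbb E\psi_A(t)^2=\Gamma_t$, Cauchy–Schwarz gives the bound on $c_t(F)$. Comparison with (3) shows that $P_t(x)=\mathbb E[\psi_A(x)\psi_A(t)\mid x]$. Thus $\mathbb EP_t^2\le\mathbb E[\psi_A(x)^2\psi_A(t)^2]=\Gamma_t$. ∎

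### A.2 Proof of Lemma 2

For $A\subseteq[j]$, let $W_j(A)=\sum_{U:\,U\cap[j]=A}\mathbb E\widehat F_\zeta(U)^2$. Then $\sum_AW_j(A)\le1$, and $W_j(U\cap[j])\ge\mathbb E\widehat F_\zeta(U)^2$ for every $U$.

Draw $x\sim\mu$ and then $\zeta$. Obtain $x'$ by resampling the first $j$ coordinates of $x$ from their product law given $\zeta$. By orthonormality,
$$
W_j(A)=\mathbb E[F(x)\psi_A(x)F(x')\psi_A(x')].
$$
The variable inside has second moment at most one, because $x_A$ and $x'_A$ are independent given $\zeta$.

Start from the empty set. For $j=1,\dots,n$ and each set $A$ retained at stage $j-1$, estimate $W_j(A)$ and $W_j(A\cup\{j\})$ to within $\Delta/4$. Retain the sets whose estimates are at least $3\Delta/4$. When the estimates are accurate, each stage retains at most $2/\Delta$ sets, and no prefix of a required set is lost. Chebyshev's inequality and a union bound give the claimed complexity. ∎

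### A.3 A cavity bound and the proof of Lemma 3

Fix $A$ and write $x=(z,y)$ with $z=x_A$. Let $\nu(y)\propto e^{(H-H_A)(y)}$. This measure depends only on the couplings with no endpoint in $A$. We have
$$
\mu(z,y)=\frac{\nu(y)\,e^{H_A(z,y)}}{Z_A},\qquad Z_A=\mathbb E_\nu\sum_ze^{H_A(z,y)}\ge2^{|A|}. \tag{10}
$$
The inequality follows from Jensen's inequality, since $H_A$ averages to zero over $z$.

Let $\mathbb E_A$ integrate only the couplings with an endpoint in $A$. Under $\mathbb E_A$, the variable $H_A(x)$ is Gaussian, with mean at most $|b||A|$ and variance at most $\beta^2|A|$. By (10) and Cauchy–Schwarz, every $\Phi(J,x)\ge0$ satisfies
$$
\mathbb E_J\,\mathbb E_{x\sim\mu}\Phi(J,x)\le e^{(|b|+\beta^2)|A|}\,\sup\big(\mathbb E_A\Phi(J,x)^2\big)^{1/2}. \tag{11}
$$
The supremum is over $x$ and the remaining couplings.

We now prove Lemma 3. For a unit vector $v$, the variable $v^\top Jv$ is a centered Gaussian of variance at most $2\beta^2/n$. A union bound over a $1/4$-net of size $9^n$ gives $\Pr[\|J\|>8\beta]\le2\cdot9^ne^{-4n}\le2e^{-n}$.

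On $\mathcal E$,
$$
\Gamma_t=\mathbb E\exp\big(-2\langle t,(b\mathbf 1+Kx)_A\rangle+2t^\top K_{AA}t\big)\le e^{(2|b|+6\lambda)|A|}\,\mathbb E\,e^{-2\langle t,(Jx)_A\rangle}. \tag{12}
$$
For fixed $x$, the variable $\langle t,(Jx)_A\rangle$ is a centered Gaussian under $\mathbb E_A$, of variance at most $4\beta^2|A|$. Now (11) gives the bound on $\Gamma_t$.

Finally, $\mu(x_A=t)=\mathbb E\prod_{i\in A}(1+e^{-2t_i\zeta_i})^{-1}$. The function $r\mapsto\log(1+e^{-2r})$ is convex and decreasing. So the product is at most $(1+e^{-2C_1})^{-|A|}$ whenever $\langle t,\zeta_A\rangle\le C_1|A|$. The complementary event has probability at most $e^{-2C_1|A|}\Gamma_{-t}$. Taking $C_1$ large proves the last claim. ∎

### A.4 Proof of Lemma 4

Let $\xi_i=b+(Jx)_i$. By (11) with $A=\{i\}$ and Markov's inequality, with probability $1-\delta/2$ we have
$$
\max_i\mathbb E\,e^{4|\xi_i|}\le Q:=Cn/\delta.
$$
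Assume this event and $\mathcal E$. The convex loss
$$
\ell_i(v)=\mathbb E\big[\log\cosh(b+\langle v,x_{-i}\rangle)-x_i\langle v,x_{-i}\rangle\big]
$$
is minimized at $v^*=(J_{ij})_{j\ne i}$. Its Hessian there is $\mathbb E[\operatorname{sech}^2(\xi_i)\,x_{-i}x_{-i}^\top]$.

Given a unit vector $a$, choose $j$ with $|a_j|\ge n^{-1/2}$. The score $S_{\{j\}}=x_je^{-x_j\xi_j}$ has conditional mean zero given $x_{-j}$. Therefore $\mathbb E[\langle a,x_{-i}\rangle S_{\{j\}}]=a_j\,\mathbb E\operatorname{sech}\xi_j$, which has magnitude at least $1/(Q\sqrt n)$. Since $\mathbb E[\cosh^2(\xi_i)S_{\{j\}}^2]\le Q$, Cauchy–Schwarz gives
$$
a^\top\nabla^2\ell_i(v^*)\,a\ge\frac1{nQ^3}.
$$

Within distance $n^{-1/2}$ of $v^*$, the Hessian decreases by a factor of at most $e^2$. We may assume $\rho\le n^{-1/2}$. By convexity, $\|v-v^*\|\ge\rho$ then implies $\ell_i(v)-\ell_i(v^*)\ge\rho^2/(2e^2nQ^3)$.

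The sample losses are $2\sqrt n$-Lipschitz, and $\|v^*\|\le\lambda$. Averaged projected stochastic gradient descent has expected excess loss $O(\lambda\sqrt{n/N})$ after $N$ steps. By Markov's inequality, a polynomial $N$ recovers all rows to within $\rho$ with probability $1-\delta/2$. Symmetrizing preserves the entrywise bound. ∎

## B Proofs of Section 3

We need two small-ball estimates. The first is Gaussian reverse hypercontractivity with exponents $1/2$ and $-1$.

**Lemma 6** (Borell, 1982). *Let $X,Y$ be independent standard Gaussian vectors, let $\Phi\ge0$, and let $0\le r\le1/2$. Then*
$$
\mathbb E_X\Big[\big(\mathbb E_Y\Phi(rX+\sqrt{1-r^2}\,Y)\big)^{-1}\Big]\le\big(\mathbb E\sqrt{\Phi(X)}\big)^{-2}.
$$

**Lemma 7.** *Let $\theta\in\mathbb R^B$ be standard Gaussian, let $\beta q/2\le|\sigma|\le\beta$, and let $(p_a)_{a\in\{\pm1\}^B}$ be vectors in a real Hilbert space. Then*
$$
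\Pr\Big[\Big\|\sum_ae^{\sigma\langle\theta,a\rangle}p_a\Big\|<\eta\max_a\|p_a\|\Big]\le C^{|B|}\sqrt\eta .
$$

*Proof.* By symmetry take $\sigma>0$. For one standard Gaussian $\theta$ and any real $p$, we claim that
$$
\mathbb E\,|e^{\sigma\theta}-pe^{-\sigma\theta}|^{-1/2}\le C. \tag{13}
$$
If $p\le0$, the expectation is at most $e^{\sigma^2/8}$. Otherwise write $p=e^{2\sigma\theta_0}$. Then
$$
|e^{\sigma\theta}-pe^{-\sigma\theta}|\ge e^{\sigma\theta}\min\{\sigma|\theta-\theta_0|,\,1/2\}.
$$
We have $\sup_r\mathbb E|\theta-r|^{-1/2}\le3$. Absorbing the factor $e^{-\sigma\theta/2}$ by a Gaussian shift bounds the expectation by $e^{\sigma^2/8}(\sqrt2+3\sigma^{-1/2})$. This proves (13).

Let $a^*$ maximize $\|p_a\|$, and assume $p_{a^*}\ne0$. Projecting onto its direction reduces the lemma to scalar coefficients. Integrate one coordinate $\theta_i$ at a time. By (13) and the symmetry $\theta_i\mapsto-\theta_i$, at a cost of a factor $C$ we may keep only the terms with $a_i=a_i^*$ and drop their factor $e^{\sigma\theta_ia_i^*}$. Thus
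$$
\mathbb E\Big|\sum_ae^{\sigma\langle\theta,a\rangle}p_a\Big|^{-1/2}\le C^{|B|}|p_{a^*}|^{-1/2}.
$$
Markov's inequality finishes the proof. ∎

### B.1 Proof of Theorem 1

First let the reference $x^*$ be fixed. Put $B=A\setminus A'$. Condition on all couplings except those between $A$ and $A^c$. The remaining randomness consists of the independent vectors
$$
v_i=\sqrt n\,(J_{ij})_{j\notin A}\sim\mathcal N(0,\beta^2\mathrm{Id}),\qquad i\in A.
$$
For a partial assignment $a$ on a subset of $A$, write $v(a)=\sum_ia_iv_i$. Let $H^\circ(a)$ be the sum of the monomials of $H$ whose variables are all assigned by $a$. With $\bar y=y/\sqrt n$,
$$
H_A(z,y)=H^\circ(z)+\langle v(z),\bar y\rangle,\qquad
(H_A-H_{A'})(z,y)=H^\circ(z_B)+\langle v(z_B),\bar y\rangle .
$$

**Step 1: a common representation.** The window avoids $A$, so $w$ depends only on $y$. For $a\in\{\pm1\}^B$ and $u\in\mathbb R^{A^c}$, define
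$$
G_a(u)=\mathbb E_{y\sim\nu}\Big[w(y)\,e^{\langle u,\bar y\rangle}\sum_{z'\in\{\pm1\}^{A'}}\chi_{A'}(z')\,h(z',a,y)\Big].
$$
These functions do not depend on the $v_i$. By (2) and (10),
$$
|c_t(hw)|\le Z_A^{-1}\,e^{H^\circ(-t)}\,2^k\max_a|G_a(-v(t))|. \tag{14}
$$

In (8), use Jensen's inequality to move the expectation over $u_A$ inside the square. This produces the factor $e^{\tau|A|/2n}\ge1$, which does not depend on $x$. Let $\|\cdot\|_\tau$ be the $L^2$ norm for $u\sim\mathcal N(0,\tau\,\mathrm{Id})$ on $\mathbb R^{A^c}$. By (10),
$$
\sqrt{V_{A'}(hw)}\ge e^{-\tau}Z_A^{-1}\Big\|\sum_ae^{H^\circ(a)}G_a(v(a)+\cdot\,)\Big\|_\tau . \tag{15}
$$

**Step 2: the slice creates a random field.** Let $e\in\mathbb R^{A^c}$ be the unit vector equal to $x_I^*/\sqrt{|I|}$ on $I$ and zero elsewhere. On the support of $w$,
$$
\langle e,\bar y\rangle=\kappa:=\frac{m}{\sqrt{n|I|}},\qquad \frac q2\le|\kappa|\le1.
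$$
Hence $G_a(u+re)=\exp(\kappa r)\,G_a(u)$ for every real $r$.

For $i\in B$, write $v_i=\beta\theta_ie+v_i^\perp$. The $\theta_i$ are independent standard Gaussians, independent of the $v_i^\perp$. Put $\Psi_a=G_a(\sum_{i\in B}a_iv_i^\perp+\cdot\,)$. Then
$$
G_a(v(a)+\cdot\,)=\exp(\beta\kappa\langle\theta,a\rangle)\,\Psi_a .
$$

Apply Lemma 7 conditionally on the $v_i^\perp$. Except with probability $C^k\sqrt\eta$, the norm in (15) is at least $\eta\max_ae^{H^\circ(a)}\|\Psi_a\|_\tau$. By Markov's inequality, except with probability $2^ke^{\beta^2k/2}\eta$, we also have $\exp(\beta\kappa\langle\theta,a\rangle)\le1/\eta$ for all $a$. Outside these events,
$$
\sqrt{V_{A'}(hw)}\ge e^{-\tau}Z_A^{-1}\eta^2\max_ae^{H^\circ(a)}\,\|G_a(v(a)+\cdot\,)\|_\tau . \tag{16}
$$

**Step 3: changing the tilt.** Let $U\sim\mathcal N(0,(\beta^2|B|+\tau)\mathrm{Id})$, and put $M_a=\mathbb E|G_a(U)|$. If $M_a=0$, then $G_a$ vanishes identically and (17) below is trivial. So suppose $M_a>0$.

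For an independent $u\sim\mathcal N(0,\tau\,\mathrm{Id})$, the vector $v(a)+u$ has the law of $U$. Its squared correlation with $v(a)$ is $\beta^2|B|/(\beta^2|B|+\tau)\le1/4$. Applying Lemma 6 to a rescaling of $G_a^2$ gives
$$
\mathbb E\,\|G_a(v(a)+\cdot\,)\|_\tau^{-2}\le M_a^{-2}.
$$
So this norm is at least $\eta M_a$, except with probability $\eta^2$.

The coordinates of $-v(t)$ have variance $\beta^2|A|\le\tau$. Hence $U$ also has the law of $-v(t)+u'$, for an independent $u'\sim\mathcal N(0,\tau'\mathrm{Id})$ with $\tau'\ge0$. Since $\|\bar y\|^2=1-|A|/n$ is the same for every $y$,
$$
\mathbb E_{u'}G_a(-v(t)+u')=e^{\tau'(1-|A|/n)/2}\,G_a(-v(t)).
$$
It follows that $\mathbb E|G_a(-v(t))|\le M_a$. So $|G_a(-v(t))|\le M_a/\eta$, except with probability $\eta$. By a union bound, except with probability $2^{k+1}\eta$,
$$
\|G_a(v(a)+\cdot\,)\|_\tau\ge\eta^2\,|G_a(-v(t))|\qquad\text{for all }a. \tag{17}
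$$

**Step 4: conclusion.** On $\mathcal E$, every value of $H^\circ$ above has magnitude at most $(\lambda/2+|b|)k$. Combine (14), (16) and (17). The factor $Z_A$ cancels, and we obtain
$$
|c_t(hw)|\le C^k\eta^{-4}\sqrt{V_{A'}(hw)}.
$$
Thus the bad event in the theorem has conditional probability at most $C^k\sqrt\eta$. This bound is uniform in $x^*$ and in the couplings on which we conditioned.

If $x^*\sim\mu$, apply (11) with $\Phi(J,x^*)$ equal to the indicator of the bad event. Its probability is then at most $C^k\eta^{1/4}$, after increasing $C$. ∎

### B.2 Proof of Proposition 1

**Running time.** Suppose all estimates are accurate and all calls to Lemma 2 succeed. Each set added in Step 2 has $V_A(hw)\ge\Delta/2$. By (9), $|\mathcal L_w|\le1+2e^{\lambda k}/\Delta$.

Each update in Step 3 uses a signed test with $|\varphi|\le1$ whose correlation with $h-g$ is at least $\Delta/2$. Clipping only moves $g$ closer to $h$. So $\mathbb E(h-g)^2$ falls by at least $\Delta^2/4$, and there are at most $4/\Delta^2$ updates. We evaluate $g$ by replaying these updates, each of which involves one explicit test.

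The variable in (7) has second moment at most $e^{2\lambda k}$, and the tests are bounded. Polynomially many fresh examples therefore make all estimates and calls succeed with probability $1-\delta/10$. We halt the algorithm if it exceeds its time bound.

**Error.** At termination, $|\mathbb E[(h-g)\varphi]|\le\Delta$ for every test. Let $T$ be a short term, choose a window $I$ that avoids it, and let $w$ be any slice with this window. We claim that
$$
|c_t(gw)-c_t(hw)|\le2\gamma\qquad\text{for all }t\subseteq T. \tag{18}
$$

Let $A$ be the variable set of $t$. If $A\in\mathcal L_w\cup\mathcal M_w$, then (3), Lemma 1(b) and Assumption 1(c) bound the difference by $\Lambda\Delta+\mathbb EP_t^2/\Lambda\le2\gamma$.

Otherwise, $A\notin\mathcal M_w$ gives $|c_t(gw)|\le\sqrt{L\Delta}=\gamma$, by Lemma 1(b). If $|c_t(hw)|>\gamma$, then Assumption 1(d) would make Step 2 list every subset of $A$, including $A$ itself. Hence $|c_t(hw)|\le\gamma$, which proves (18).

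Now $h(x^T)=0$ and $w(x^T)=w(x)$. Sum (18) over $t\subseteq T$ and use (4). Since $g\ge0$, and $x^T=x$ whenever $x$ satisfies $T$,
$$
\mathbb E\big[w\,g\,\mathbf 1[x\text{ satisfies }T]\big]\le\mathbb E[w(x)g(x^T)]\le2^{k+1}\gamma .
$$
Sum over slices using (6), and then over short terms. With Assumption 1(b), this gives
$$
\mathbb E[gf\mathbf 1_{\mathcal C}]\le s|\mathcal W|2^{k+1}\gamma+\varepsilon/16=\varepsilon/8 .
$$
Pointwise, $|h-g|=(h-g)+2gf$. Since $\mathbf 1_{\mathcal C}$ is a test,
$$
\mathbb E[|h-g|\mathbf 1_{\mathcal C}]\le\Delta+\varepsilon/4\le3\varepsilon/8.
$$
Wherever $\hat f\ne f$ we have $|h-g|\ge1/2$, and the result follows. ∎

### B.3 Proof of Theorem 2

If $n<d$ or $\delta<20e^{-n}$, then $2^n$ is polynomial in $s/(\varepsilon\delta)$. In that case it suffices to memorize $O((2^n+\log(1/\delta))/\varepsilon)$ examples. Assume that neither inequality holds.

Take
$$
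\eta=\Big(\frac{\delta}{10\,s\,3^k|\mathcal W|C^k}\Big)^4,\qquad
L=\max\{8C^{2k}\eta^{-8},\ 20\,s\,2^kC^k/\delta\}.
$$
Then $L$ is polynomial in $n,s,1/\varepsilon,1/\delta$. With probability at least $1-4\delta/10$, all of the following hold.

1. $\|J\|\le\lambda-2$, by Lemma 3.
2. The long terms have total probability at most $\varepsilon/32$. To see this, apply Lemma 3 to $k$ literals of each long term, and use Markov's inequality.
3. $\Gamma_t\le L/2$ for each of the at most $s2^k$ restrictions of short terms, by Lemma 3 and Markov's inequality.
4. $c_t(hw)^2\le(L/8)\,V_{A'}(hw)$ for each of the at most $s3^k|\mathcal W|$ choices in Assumption 1(d), by Theorem 1.

Fix such a $J$ and such references. Suppose $\hat J$ is entrywise within $\rho\le n^{-2}$ of $J$, and let $\hat\mu$ be its Gibbs measure. Replacing $J$ by $\hat J$ changes $H$, each $H_A$, and the exponent in the formula for $\Gamma_t$ in (12) by $O(n^2\rho)$, uniformly in $x$. Consequently:

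- each probability and each $\Gamma_t$ changes by a factor $1+O(n^2\rho)$;
- each $c_t(hw)$ changes by $O(2^kn^2\rho)$;
- each $V_{A'}(hw)$ changes by $O(e^{\lambda k}n^2\rho)$, by (7) and Lemma 1(a).

For a sufficiently small inverse-polynomial $\rho$, the matrix $\hat J$ therefore satisfies Assumption 1(a)–(c). It also satisfies (d). Indeed, a coefficient of magnitude above $\gamma$ for $\hat J$ has magnitude at least $\gamma/2$ for $J$. The statistic is then at least $2\Delta$ for $J$, and at least $\Delta$ for $\hat J$.

Proposition 1 thus applies to Steps 2–4 run on examples from $\hat\mu$. The number $N$ of examples they use does not depend on $\rho$. The laws of $N$ examples from $\mu$ and from $\hat\mu$ are within $O(Nn^2\rho)$ in total variation. Choose $\rho$ so that this distance is at most $\min\{\delta/10,\varepsilon/4\}$.

Lemma 4 supplies such a $\hat J$ in polynomial time, except with probability $2\delta/10$. The total failure probability is below $\delta$. The error on $\mathcal C$ under $\mu$ is at most $3\varepsilon/4+\varepsilon/4$. ∎

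## C Proofs of Section 4

Let $x^1,x^2,\dots$ be independent samples from $\mu$, and put $R_{ij}=R(x^i,x^j)$. Write $\mathbf E=\mathbb E_J\mathbb E$. We use three known facts about the zero-field model.

**Fact 1.** *For $\beta>1$, $\mathbf E R_{12}^2$ converges to a constant $a(\beta)>0$.*

The limit is the second moment of the Parisi measure (Talagrand, 2006a,b; Panchenko, 2008). For $\beta>1$, this measure is not the point mass at zero (Toninelli, 2002).

**Fact 2** (Ghirlanda–Guerra identity for the squared overlap; Panchenko, 2010). *Fix $\beta>0$ and $m\ge2$. For deterministic functions $\phi=\phi_n(x^1,\dots,x^m)$ with $|\phi|\le1$,*
$$
\mathbf E[\phi R_{1,m+1}^2]=\frac1m\,\mathbf E\phi\;\mathbf ER_{12}^2+\frac1m\sum_{l=2}^m\mathbf E[\phi R_{1l}^2]+o(1).
$$

**Fact 3** (Aizenman et al., 1987). *For $\beta<1$, $\log(Z/\mathbb E_JZ)$ converges in distribution to a Gaussian variable.*

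### C.1 Proof of Lemma 5

**(a)** Let $a=a(\beta)$ and $q=\sqrt{a/2}$. For $x'\sim\mu$, define
$$
p(x)=\Pr[|R(x,x')|<q],\qquad Y(x)=\mathbb E\big[R(x,x')^2\,\mathbf 1[|R(x,x')|<q]\big]\le q^2 .
$$
Let $u_m=\mathbf E\,p(x^1)^m$. This is the expected mass left uncovered by $m$ random references.

Apply Fact 2 with $\phi=\prod_{l=2}^m\mathbf 1[|R_{1l}|<q]$. The left side is at most
$$
\mathbf E[p^{m-1}(Y+1-p)]=\mathbf E[p^{m-1}Y]+u_{m-1}-u_m .
$$
By Fact 1, the right side equals
$$
\frac am\,u_{m-1}+\frac{m-1}m\,\mathbf E[p^{m-2}Y]+o(1).
$$
Since $p^{m-2}\ge p^{m-1}$ and $Y\le a/2$,
$$
u_{m-1}-u_m\ge\frac am\,u_{m-1}-\frac1m\,\mathbf E[p^{m-1}Y]-o(1)\ge\frac a{2m}\,u_{m-1}-o(1).
$$
For each fixed $m$, it follows that
$$
\limsup_{n\to\infty}u_m\le\prod_{j=2}^m\Big(1-\frac a{2j}\Big).
$$
The product tends to zero as $m\to\infty$. We use $n$ random references, and $u_n\le u_m$ for $n\ge m$. This proves (a).

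**(b)** Let $\mu_0$ be the zero-field measure with the same couplings, and let $\zeta$ be its latent vector from Lemma 1. The law of $\zeta$ is invariant under $\zeta\mapsto-\zeta$. Pairing $\zeta$ with $-\zeta$ and using the arithmetic–geometric mean inequality gives
$$
\mathbb E_{\mu_0}e^{b\sum_ix_i}=\mathbb E\prod_i\frac{\cosh(\zeta_i+b)}{\cosh\zeta_i}\ge\mathbb E\prod_i\Big(1+\frac{\sinh^2b}{\cosh^2\zeta_i}\Big)^{1/2}.
$$
On $\mathcal E$, we have $\mathbb E\|\zeta\|^2\le4\lambda^2n+\lambda n\le5\lambda^2n$. So with probability at least $1/2$, at least half of the coordinates satisfy $|\zeta_i|\le5\lambda$. The last display is therefore at least $\frac12e^{2c_bn}$, where
$$
c_b=\frac18\log\Big(1+\frac{\sinh^2b}{\cosh^2(5\lambda)}\Big)>0.
$$
Take $q=c_b/|b|\le1$. Since $\mu$ is $\mu_0$ tilted by $e^{b\sum_ix_i}$,
$$
\mu\big(|R(x,\mathbf 1)|<q\big)\le e^{|b|qn}\cdot2e^{-2c_bn}=2e^{-c_bn}.
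$$
The all-ones vector is a reference, so (b) follows. ∎

### C.2 Proof of Theorem 3

The total error is at most the error on $\mathcal C$ plus $\mu(\mathcal C^c)$. For (a), apply Theorem 2 with $\varepsilon=\delta=1/n$, and then Lemma 5(a) and Markov's inequality. The law of $\mu(\mathcal C^c)$ does not depend on the target.

For (b), apply Theorem 2 with $\varepsilon/2$ and $\delta/2$, together with Lemmas 3 and 5(b). This suffices unless $\varepsilon<4e^{-c_bn}$ or $\delta<4e^{-n}$. In those cases $2^n$ is polynomial in $1/(\varepsilon\delta)$, and we memorize examples. ∎

### C.3 Proof of Theorem 4

Let $N=\lfloor n^{k/20}\rfloor$, with $n$ large. Two random $k$-subsets of $[n]$ share at least $k/2$ elements with probability at most $2^k(k/(n-k))^{k/2}\le n^{-0.4k}$. Hence there are fixed $k$-sets $A_1,\dots,A_N$ whose pairwise symmetric differences have size at least $k$. Each parity $\chi_{A_i}$ is represented by a DNF with $2^{k-1}\le n$ terms.

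Let $U$ be one of these symmetric differences, so $|U|=2j$ with $k/2\le j\le k$. The covariance of $H(x)$ and $H(x')$ is $\beta^2(nR(x,x')^2-1)/2$. For uniform $\sigma\in\{\pm1\}^n$ and a standard Gaussian $\theta$,
$$
\begin{aligned}
\frac{\mathbb E_J[Z^2(\mathbb E\chi_U)^2]}{(\mathbb E_JZ)^2}
&=e^{-\beta^2/2}\,\mathbb E_\sigma\big[\chi_U(\sigma)\,e^{\beta^2(\sum_i\sigma_i)^2/2n}\big]\\
&=e^{-\beta^2/2}\,\mathbb E_\theta\big[\tanh^{2j}(\beta\theta/\sqrt n)\cosh^n(\beta\theta/\sqrt n)\big]\\
&\le n^{-j}\,\mathbb E_\theta\big[\theta^{2j}e^{\beta^2\theta^2/2}\big]
=\frac{(2j-1)!!}{n^j(1-\beta^2)^{j+1/2}}\le n^{-0.45k}.
\end{aligned}
$$
By Fact 3, $Z\ge\mathbb E_JZ/n$ with probability $1-o(1)$. Markov's inequality and a union bound now show that $|\mathbb E\chi_{A_i}\chi_{A_l}|\le1/N$ for all $i\ne l$, except with probability $o(1)+n^2N^4n^{-0.45k}=o(1)$. On this event the Gram matrix of the parities has norm at most $2$. Thus
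$$
\sum_{i=1}^N\mathbb E[\phi\,\chi_{A_i}]^2\le2\qquad\text{whenever }|\phi|\le1. \tag{19}
$$

We finish with the standard argument of Blum et al. (1994). Use labels in $\{\pm1\}$, and write each query as $\phi_0(x)+y\,\phi_1(x)$ with $|\phi_1|\le1$. The oracle answers $\mathbb E\phi_0$ whenever this is valid.

Fix $J$ and the learner's randomness, and consider the run in which all answers are of this form. By (19), each answer is invalid for at most $2n^{k/50}$ of the targets. The final hypothesis has correlation at least $1/3$ with at most $18$ targets. So the learner reaches error at most $1/3$ for at most $2n^{3k/100}+18=o(N)$ targets. Averaging over $J$ and the learner's randomness gives a fixed index $i$ for which the success probability is $o(1)$. ∎
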